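# Optimal Recovery of Low-Rank Matrices Under Multiplicative Data Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each entry of an $m$-by-$n$ matrix $X$ of rank $r$, with Gaussian factors and $m\asymp n$, has been multiplied by a random number $A$ and perturbed by additive noise of relative size $\sigma\le1$. Under additive noise alone, the error of reconstructing $X$ is proportional to $r$. We show that multiplicative noise obeys a different law. For smooth noise distributions, the optimal relative mean square error is $1/n+\sigma r/n+r^2/n^2$, up to a factor $n^{o(1)}$, and it is attained in polynomial time. When $r$ is polynomially smaller than $\sqrt n$ and $1/\sigma$, the optimal error does not depend on the rank at all: it is asymptotically $(1/m+1/n)/\mathcal J$, where $\mathcal J$ is the Fisher information of $A$ for scale. In this range every singular value shrinker is worse by a factor of at least $r+2$.

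## 1 Introduction

Many measurement errors are proportional to the quantity measured. Speckle, gain fluctuations and floating-point rounding are examples. Barash and Gavish [4] placed such errors in one model with additive noise, missing values and outliers:
$$Y=A\odot X+B. \tag{1}$$
Here $X$ is an unknown low-rank matrix, $A$ and $B$ have i.i.d. entries, and $\odot$ is the entrywise product. Writing $Y=\sum_k y_k\mathbf u_k\mathbf v_k'$ for the singular value decomposition (SVD), they studied shrinkage estimators
$$\hat X=\sum_k\eta_k\,\mathbf u_k\mathbf v_k' \tag{2}$$
and found the optimal rule $\eta_k=\eta(y_k)$, extending [7, 16]. Its worst-case error is proportional to $r$.

In their asymptotic regime the additive term dominates. The variance of $A$ appears in none of their formulas, and for $B=0$ the limiting error is zero. This leaves open what multiplicative contamination costs, and whether the SVD is the right tool against it. We answer both questions.

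### 1.1 Overview of main results

**Contamination model.** Normalize (1) so that $\mathbb EX_{ij}^2=1$ and $\mathbb EA=1$. Write $\sigma_A^2=\operatorname{Var}A>0$ and $\sigma^2=\operatorname{Var}B\le1$. We measure error by
$$R(\hat X)=\frac1{mn}\,\mathbb E\|\hat X-X\|_F^2 .$$
The standing assumptions, and the terms *regular* and *admissible*, are given in Sections 2 and 3. Below, $c\in(0,1/2]$ is an arbitrary constant.

Our baseline is the best possible shrinker.

**Theorem 1.** *Let $r\le n^{1-c}$. The best estimator of the form (2), with coefficients chosen with knowledge of $X$, has*
$$R=(1+o(1))\big((r+2)\sigma_A^2+r\sigma^2\big)\Big(\frac1m+\frac1n\Big).$$

Our first main result is a faster rate, which holds in every entry.

**Theorem 2.** *For every $\epsilon>0$ there is a polynomial-time estimator such that, for large $n$,*
$$\mathbb E\max_{i,j}|\hat X_{ij}-X_{ij}|^2\le n^{\epsilon}\Big(\frac1n+\frac{\sigma r}n+\frac{r^2}{n^2}\Big).$$

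Our second main result gives the constant when the first term dominates.

**Theorem 3.** *Let $r\le n^{1/2-c}$ and $\sigma r\le n^{-c}$. For every admissible function $\psi$ there is a polynomial-time estimator with*
$$R\le\big(\mathbb E\psi(A)^2+o(1)\big)\Big(\frac1m+\frac1n\Big).$$
*The choice $\psi(a)=a-1$ gives the constant $\sigma_A^2$ without knowledge of the noise distribution. If $A$ is regular, the infimum of the constant over $\psi$ is $1/\mathcal J$.*

Our third main result shows that these bounds are optimal among all estimators.

**Theorem 4.** *Let $A$ be regular and independent of $B$. Every estimator satisfies*
$$R\ge\frac{1/m+1/n}{\mathcal J+O(r/n)}\qquad\text{and}\qquad R\gtrsim\frac{r^2}{n^2}.$$
*If $B/\sigma$ has finite Fisher information for location, then also $R\gtrsim\sigma r/n$.*

Thus a matrix of rank $n^{0.49}$ can be recovered from purely multiplicative noise as accurately as a matrix of rank one, with the same leading constant. This is impossible once $r/\sqrt n\to\infty$. For example:

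1. **Gaussian multiplicative noise.** Let $A\sim N(1,\sigma_A^2)$, $B=0$ and $r\le n^{1/2-c}$. The best shrinker exceeds the optimal error by the factor $(r+2)(1+2\sigma_A^2)$.
2. **Multiplicative and additive noise.** If $\sigma\ge\max(1/r,r/n)$, the optimal error is $\sigma r/n$ up to $n^{o(1)}$. The effective noise variance is of the order of the geometric mean of the two variances. The SVD pays for their sum.

**Why the rank disappears.** About a fraction $\tau$ of the entries satisfy $|X_{ij}|\le\tau$, and for $\tau\ge\sigma$ these carry noise of size only $\tau$. Fitting $r$ parameters per row to $n\tau$ such entries should cost $\tau^2r/(n\tau)=\tau r/n$, down to $\tau\approx\sigma+r/n$. The small entries say little about rescalings of the rows and columns. Those $m+n$ parameters are the only ones estimated at the ordinary price.

Two obstacles stand between this heuristic and a proof. We do not know which entries of $X$ are small. We also know neither factor of $X$, and the SVD supplies them with error $\sqrt{r/n}$, far above the noise level we wish to exploit.

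### 1.2 Related Work

**Regression with multiplicative noise.** The closest work is by Baby, Das, Nagaraj and Netrapalli [2]. They obtain the rate $1/n+r^2/n^2$, up to logarithms, for $r$-dimensional regression with a known Gaussian design. This corresponds to one row of our problem with the right factor revealed. The form of the rate and the use of progressively sharper weights appear there. Reweighting itself is classical [5], and shrinking bands are used in active learning [3]. What is new here is that the rate survives when both factors are unknown, together with the exact constant.

**Heteroskedastic and non-Gaussian noise.** Unequal noise variances in low-rank models are treated in [11, 13, 14, 19]. For weak signals of fixed rank, an entrywise transformation before the SVD improves the effective noise level by a constant factor [6, 15]. Entrywise and spectral steps are combined at rank proportional to $n$ in [12, 18]. We know of no earlier result in which the optimal error is independent of the rank.

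**Tools.** We use skeleton approximation [9], a correction scheme in the spirit of Gross's golfing [10], and Le Cam's one-step method. The lower bounds use the van Trees argument [8] and a log-Sobolev bound on mutual information, as in [1].

## 2 The Contamination Model

The pairs $(A_{ij},B_{ij})$ are i.i.d. copies of $(A,\sigma B^\circ)$, independent of $X$. The law of $(A,B^\circ)$ is fixed and has all moments finite, with $\mathbb EA=1$, $\mathbb EB^\circ=0$ and $\operatorname{Var}B^\circ=1$. The two variables may be dependent, and $\sigma\in[0,1]$ may depend on $n$.

**Definition 1.** $A$ is *regular* if, apart from a possible atom at $0$, it has a density $f$ that is locally absolutely continuous on $\mathbb R\setminus\{0\}$, and $\mathcal J=\mathbb E\xi(A)^2<\infty$. Here $\xi(a)=-1-af'(a)/f(a)$ and $\xi(0)=0$.

A function $\psi\in C^2$ is *admissible* if $\psi''$ grows at most polynomially, $\mathbb E\psi(A)=0$ and $\mathbb E[A\psi'(A)]=1$.

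| mode | $\sigma_A^2$ | $1/\mathcal J$ |
|---|---|---|
| Gaussian with variance $w^2$ | $w^2$ | $w^2/(1+2w^2)$ |
| log-normal with log-variance $w^2$ | $e^{w^2}-1$ | $w^2$ |
| gamma speckle with shape $L$ | $1/L$ | $1/L$ |
| the same, observed with probability $\kappa$ | $(1+1/L)/\kappa-1$ | $1/(\kappa L)$ |

## 3 Signal Model

**A1** *Aspect ratio.* $m/n\to\beta\in(0,1]$, and the rank satisfies $1\le r=r_n\le m/2$.

**A2** *Generic factors.* $X=U\Sigma V'$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have independent $N(0,1)$ entries. In particular $X$ is orthogonally invariant, as in assumption A3.1 of [4].

**A3** *Conditioning.* $\Sigma$ is an unknown positive diagonal matrix with bounded condition number and $\|\Sigma\|_F=1$.

Let $u_i,v_j$ be the rows of $U,V$, and put $\tilde u_i=\Sigma u_i$ and $\tilde v_j=\Sigma v_j$. Then $X_{ij}=\tilde u_i\cdot v_j=u_i\cdot\tilde v_j$.

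An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le n^{\gamma}b$ w.o.p. for every $\gamma>0$, uniformly in all indices.

## 4 Main Results

We now define the estimator behind Theorems 2 and 3. Fix $\varepsilon\in(0,1/4]$ and suppose $r\le n^{1-2\varepsilon}$. Put
$$\delta=\sqrt{r/n},\qquad \tau_*=\max(\sigma,\;n^{\varepsilon}\delta^2,\;n^{\varepsilon-1/2}),\qquad \tau_1=1,\qquad\tau_{t+1}=\max(\tau_*,\delta\sqrt{\tau_t}).$$
Let $T=1+\lceil\log_2(1/\varepsilon)\rceil$ and $k=\lceil1/\varepsilon\rceil$. Since $\tau_t\le\max(\tau_*,\delta^{2-2^{2-t}})$, we have $\tau_T=\tau_*$.

**Definition 2 (Reweighted estimator).** Reserve $\lfloor m/\log n\rfloor$ rows and split them evenly into $I_0,\dots,I_T$. Reserve $\lfloor n/\log n\rfloor$ columns and split them evenly into $J_0$ and $J_{t,l}$, for $1\le t\le T$ and $1\le l\le k$. Let $I$ and $J$ be the remaining rows and columns. Assign each entry of $I\times J$ independently and uniformly to one of $\Omega_1,\dots,\Omega_T$.

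Let $[\,\cdot\,]_r$ denote the truncated SVD and $^+$ the pseudoinverse. On the rows outside $I_0$ and the columns outside $J_0$, form the pilot estimate
$$\bar X=Y_{\cdot,J_0}\,[Y_{I_0,J_0}]_r^+\,Y_{I_0,\cdot}\,.$$
Let $\mathcal T$ be the tangent space to the rank-$r$ matrices at $\bar X_{I,J}$. Set $X^0=0$, and for $t=1,\dots,T$ perform two steps.

1. Starting from $S_0=0$, define matrices on $(I\cup I_t)\times J$ by
$$S_l=S_{l-1}+Y_{I\cup I_t,\,J_{t,l}}\,(\bar X_{I_t,J_{t,l}})^+\,(Y-S_{l-1})_{I_t,J},\qquad l\le k .$$
Put $S=(S_k)_{I,J}$.
2. With $\hat s_{ij}=|X^{t-1}_{ij}|+\tau_t$, set
$$X^t=S+\operatorname*{argmin}_{Z\in\mathcal T}\sum_{(i,j)\in\Omega_t}(Y-S-Z)_{ij}^2/\hat s_{ij}^2 .$$

Step 2 exploits the small entries. Step 1 removes the bias caused by the fact that $X_{I,J}\notin\mathcal T$.

The analysis uses only the following property of $E=Y-X$:

**(N)** Given $U,V$, the entries of $E$ are independent and centered, and $\|E_{ij}\|_{L^p}\le C_p(\log n)(|X_{ij}|+\sigma)$ for every $p$.

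Besides model (1), this covers unbiased stochastic rounding to a floating-point grid.

**Lemma 1 (The error is a rescaling).** *Under (N), there are random numbers $p_i,q_j$ such that on $I\times J$,*
$$X^T_{ij}=(1+p_i+q_j)X_{ij}+O_\prec\big(\sqrt{\tau_*r/n}\big),\qquad |\tilde u_i||p_i|+|\tilde v_j||q_j|\prec n^{-1/2}.$$

## 5 Estimating the model parameters

The rank can be read from the data. By (4) below, w.o.p. exactly $r$ singular values of $Y$ exceed $n^{(1+\varepsilon)/2}$. Any upper bound for $\sigma$ may be used in Definition 2, and Lemma 1 then holds with that bound. The mean of $A$ must be known, since it is confounded with the scale of $X$. For nonlinear $\psi$, Theorem 3 assumes that $\psi$ and $h(z)=\mathbb E\psi(A+B/z)$ can be evaluated.

## 6 Proofs

Independence from the noise is always meant conditionally on $U,V$. We use four standard facts.

*Gaussian matrices.* If $N\ge n^{\gamma}r$ for a fixed $\gamma>0$, an $N\times r$ standard Gaussian matrix has singular values $(1+o(1))\sqrt N$ w.o.p. Also
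$$|u_i|+|v_j|\prec\sqrt r,\qquad |X_{ij}|\prec\min(|\tilde u_i|,|\tilde v_j|),\qquad |\tilde u_i|+|\tilde v_j|\prec1. \tag{3}$$

*Noise.* Let $E_0$ be the restriction of $E$ to a set of entries, and let $\Psi,P,Q$ be independent of $E_0$. Then
$$\langle\Psi,E_0\rangle\prec\|(|X|+\sigma)\odot\Psi\|_F,\qquad\|PE_0Q\|\prec\|P\|_F\|Q\|+\|P\|\|Q\|_F. \tag{4}$$
These follow from symmetrization and the scalar and noncommutative Khintchine inequalities. For the second, the two matrix variances are at most $\max E_{ij}^2$ times $\|P\|_F^2\|Q\|^2$ and $\|P\|^2\|Q\|_F^2$.

*Matrix Chernoff [17].* Let $W$ be a sum of independent positive semidefinite matrices of dimension at most $n^2$ and norm at most $b$. Then $\|W\|\prec\|\mathbb EW\|+b$. If $\lambda_{\min}(\mathbb EW)\ge n^\gamma b$, then $\lambda_{\min}(W)\ge\lambda_{\min}(\mathbb EW)/2$ w.o.p.

*Additive fits.* If $\mathcal O\subset I\times J$ omits at most a fraction $\theta$ of each row and each column, then
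$$\sum_{\mathcal O}(p_i+q_j)^2\ge(1-2\theta)\sum_{I\times J}(p_i+q_j)^2. \tag{5}$$
Indeed, we may assume $\sum p_i=0$. The full sum is then $|J||p|^2+|I||q|^2$, and the omitted terms total at most $2\theta$ times this.

**Proof of Theorem 1.** Let $P,Q$ project onto the orthogonal complements of the column and row spaces of $X$. Let $\hat P,\hat Q$ do the same for $[Y]_r$. We have $\|E\|\prec\sqrt n$, and the nonzero singular values of $X$ are of order $\sqrt n/\delta$. Wedin's theorem gives $\|\hat P-P\|+\|\hat Q-Q\|\prec\delta$. Now
$$[Y]_r-X=(E-\hat PE\hat Q)-\hat PX\hat Q .$$
The last term has rank at most $r$ and norm $O_\prec(\sqrt r)$. The first differs from $\mathcal PE:=E-PEQ$ by a matrix of rank at most $4r$ and norm $O_\prec(\sqrt r)$. Hence $\|[Y]_r-X-\mathcal PE\|_F\prec r$.

Next, project $[Y]_r-X$ onto the span of the matrices $\mathbf u_k\mathbf v_k'$. The coefficients with $k>r$ have total norm at most $\|\hat PX\hat Q\|_F\prec r$. Those with $k\le r$ have total norm at most
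$$\|(\mathrm{Id}-\hat P)E(\mathrm{Id}-\hat Q)\|_F\le\|(\mathrm{Id}-P)E(\mathrm{Id}-Q)\|_F+O_\prec(r)\prec r,$$
by (4). The distance from $X$ to the span is therefore $\|\mathcal PE\|_F+O_\prec(r)$. It never exceeds $\|X\|_F$, so exceptional events are negligible.

The diagonal entries of the projection $\mathcal P$ are $(1+o(1))(|u_i|^2/m+|v_j|^2/n)$. The conditional variance of $E_{ij}$ is $\sigma_A^2X_{ij}^2+2\operatorname{Cov}(A,B)X_{ij}+\sigma^2$. The middle term averages to zero by symmetry, and $\mathbb E[X_{ij}^2|u_i|^2]=r+2$. Since $r^2\le n^{-c}rn$, the result follows. ∎

**Proof of Theorem 2.** Take $\varepsilon=\min(\epsilon/5,1/4)$. If $r>n^{1-2\varepsilon}$, the zero estimator suffices. Otherwise run Definition 2 three times, with disjoint sets of reserved rows and disjoint sets of reserved columns. Every entry lies in $I\times J$ for at least one run, and we use the first such run. By Lemma 1 and (3),
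$$|\hat X_{ij}-X_{ij}|^2\prec\frac1n+\frac{\sigma r}n+n^\varepsilon\Big(\frac{r^2}{n^2}+\frac r{n^{3/2}}\Big),$$
and $2rn^{-3/2}\le1/n+r^2/n^2$. Clipping the output to $[-n,n]$ gives the bound in expectation. ∎

**Proof of Theorem 3.** Put $\varepsilon=c/2$ and $\gamma=c/12$. Draw an independent mask $M$ with i.i.d. Bernoulli$(1/\log n)$ entries. The data $(\log n)M\odot Y$ satisfy (N). Make the three runs above on these data, and condition on $U,V,M$ and everything the runs used. The noise pairs with $M_{ij}=0$ remain i.i.d. We correct each run separately.

Since $\tau_*r\le n^{-c/2}$, the output of a run satisfies
$$z_{ij}:=X^T_{ij}=(1+p_i+q_j)X_{ij}+O_\prec(n^{-1/2-3\gamma}),\qquad z_{ij}-X_{ij}\prec n^{-1/2}. \tag{6}$$

*Discarding small rows and columns.* Keep the rows and columns of $z$ whose root mean square is at least $n^{-\gamma}$. W.o.p. the kept rows have $|\tilde u_i|\ge n^{-\gamma}/2$, and the others have $|\tilde u_i|\le2n^{-\gamma}$. The same holds for columns. As $\mathbb P(|\tilde u_i|\le t)\lesssim t$, only a fraction $O(n^{-\gamma})$ is discarded. There we output $z_{ij}$, which contributes $O_\prec(n^{-1-\gamma})$ to the risk. On the kept rectangle, $p_i,q_j\prec n^{\gamma-1/2}$.

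*Estimating the rescaling.* Let $\mathcal O$ consist of the kept entries with $M_{ij}=0$ and $|z_{ij}|\ge n^{-2\gamma}$. Given $u_i$, the entries of row $i$ of $X$ are i.i.d. $N(0,|\tilde u_i|^2)$, and likewise for columns. So w.o.p. $\mathcal O$ omits an $o(1)$ fraction of each kept row and column. On $\mathcal O$, put
$$g_{ij}=\psi(Y_{ij}/z_{ij})-h(z_{ij}),$$
with $h$ as in Section 5. For $\psi(a)=a-1$ we have $h=0$.

Dropping indices, $Y/z=A+B/z+A(X/z-1)$. By Taylor's formula, the conditional mean of $g_{ij}$ is
$$(X/z-1)\big(1+O(\sigma n^{2\gamma})\big)+O\big((X/z-1)^2\big)=-(p_i+q_j)+O_\prec(n^{-1/2-\gamma}).$$
Its conditional variance is $\mathbb E\psi(A)^2+o(1)$, uniformly.

Let $f_{ij}=\hat p_i+\hat q_j$ be the least squares fit to $g$ on $\mathcal O$, and output $z_{ij}(1+f_{ij})$. By (5), the normal matrix is within a factor $1+o(1)$ of that of the complete design, whose leverages are $(1+o(1))(1/m+1/n)$. Hence
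$$f_{ij}=-(p_i+q_j)+b_{ij}+\zeta_{ij}.$$
Here $b$ has root mean square $O_\prec(n^{-1/2-\gamma})$, and $\zeta_{ij}$ is centered with variance $(\mathbb E\psi(A)^2+o(1))(1/m+1/n)$.

By (6), the final error is $X_{ij}\zeta_{ij}$ plus a term of mean square $o(1/n)$. Clip as before, sum over the entries assigned to each run, and use $\mathbb EX_{ij}^2=1$. This proves the bound.

*Optimizing $\psi$.* Let $A$ be regular. Then $\mathbb E\xi(A)=0$, and $\mathbb E[A\phi'(A)]=\mathbb E[\phi(A)\xi(A)]$ for $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$. Take $\phi(A)\to\xi(A)$ in $L^2$ and $\psi=(\phi-\mathbb E\phi)/\mathbb E[\phi\xi]$. Then $\mathbb E\psi(A)^2\to1/\mathcal J$. Theorem 4 with $B=0$ excludes any smaller value. ∎

**Proof of Theorem 4.** For the first two bounds we may take $B=0$, since an estimator can add $B$ itself.

*The constant.* Condition on the directions of all $u_i$ and $v_j$. Differentiating the joint log density of the remaining parameters and the data with respect to $\log|u_i|$ gives
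$$\Lambda_i=\sum_j\xi(A_{ij})+r-|u_i|^2 .$$
Define $\Lambda'_j$ similarly. We may assume that the risk is finite. Integrating $(\hat X_{ij}-X_{ij})X_{ij}$ by parts gives
$$\mathbb E[(\hat X_{ij}-X_{ij})X_{ij}(\Lambda_i+1)]=\mathbb EX_{ij}^2=1,$$
and the same holds with $\Lambda'_j$. Put
$$W=X_{ij}\big((\Lambda_i+1)/n+(\Lambda_j'+1)/m\big).$$
Then $\mathbb E[(\hat X_{ij}-X_{ij})W]=1/m+1/n$. The scores $\xi(A_{ij})$ are centered and independent of $U,V$, so $\mathbb EW^2=\mathcal J(1/m+1/n)+O(r/n^2)$. Cauchy–Schwarz gives the first bound.

*Reduction to one row.* Reveal $V$ and $\Sigma$. With probability at least $1/2$, we have $s_{\min}(V\Sigma)^2\gtrsim n/r$ and $\sum_j|\tilde v_j|\lesssim n$. Fix such a $V$. Applying $(V\Sigma)^+$ to a row of $\hat X$ gives an estimate $\hat u$ of the corresponding row $u$ of $U$. The mean square error per entry of that row is $\gtrsim\mathbb E|\hat u-u|^2/r$. The other rows carry no information about $u$.

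*The term $r^2/n^2$.* Write $\mathsf I$ for mutual information. We first show that
$$\mathsf I(W;AW)\lesssim(1+t^2)^{-1}\qquad\text{for }W\sim N(t,1). \tag{7}$$
Let $D$ record the sign of $W$ and the integer $l$ nearest to $\log_2(|W|/\max(1,|t|))$. Every value of $D$ other than $(\operatorname{sign}t,0)$ has probability $\lesssim\min(2^{-|l|},e^{-c_1t^2})$. Using $-p\log p\le\sqrt p$, the entropy of $D$ is $\lesssim e^{-c_2t^2}$. Here $c_1,c_2>0$ are absolute constants.

Given $D$, the variable $W$ is a Gaussian restricted to an interval on which $w\le|W|\le2w$, for some $w$. Its log-Sobolev constant is $\lesssim\min(1,w^2)$. This follows from the Bakry–Émery criterion, applied directly or after the bounded perturbation $W^2/w^2$ of the potential.

Apply the log-Sobolev inequality to the posterior density and average. This bounds the conditional mutual information by that constant times the mean Fisher information, which is at most $\mathcal J/w^2$. Thus
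$$\mathsf I(W;AW\mid D)\lesssim\mathbb E\min(1,W^{-2})\lesssim(1+t^2)^{-1},$$
and (7) follows.

Now let $\rho=r/n$ and $u^*=u+\rho g$, with $g$ an independent standard Gaussian vector. Given $u^*$, each $u\cdot\tilde v_j$ is a multiple of an $N(t,1)$ variable, where $t\sim N(0,\rho^{-2})$. The observations are independent given $u$, so (7) yields
$$\mathsf I(u;Y)\le\mathsf I(u;u^*)+Cn\,\mathbb E(1+t^2)^{-1}\le\frac r2\log(1+\rho^{-2})+C'n\rho .$$
The Gaussian rate-distortion bound gives $\mathbb E|\hat u-u|^2/r\ge e^{-2\mathsf I(u;Y)/r}\gtrsim\rho^2$.

*The term $\sigma r/n$.* Let $\iota(x)$ be the Fisher information in $Ax+B$ about $x$. Revealing $B$ or $A$ shows that $\iota(x)\lesssim\min(x^{-2},\sigma^{-2})$. Hence $\int\iota\lesssim1/\sigma$ and $\mathbb E\iota(u\cdot\tilde v_j)\lesssim1/(\sigma|\tilde v_j|)$. The van Trees inequality gives
$$\mathbb E|\hat u-u|^2\ge\frac{r^2}{r+\sum_j|\tilde v_j|^2\,\mathbb E\iota(u\cdot\tilde v_j)}\gtrsim\frac{\sigma r^2}n .\qquad∎$$

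We turn to Lemma 1, which needs three further lemmas. Fix $\tau\in[\tau_*,1]$ and put $s_{ij}=|X_{ij}|+\tau$. If $\tau<\delta$, then $r>n\tau^2\ge n^{2\varepsilon}$. In that case Gaussian concentration gives, for $j\ne j'$,
$$|\tilde u_i|,|\tilde v_j|=1+O_\prec(r^{-1/2}),\qquad\tilde v_j\cdot\tilde v_{j'}\prec r^{-1/2},\qquad v_j\cdot v_{j'}\prec\sqrt r. \tag{8}$$

Call $F=E_0C$ a *noise factor* if $E_0$ is a block of $E$ or its transpose, and $C$ has $r$ columns, is independent of $E_0$, and satisfies $\|C\|\prec\delta$.

**Lemma 2.** *A noise factor whose rows are indexed by rows of $Y$ satisfies*
$$\|F\|\prec\sqrt r,\qquad|F_i|\prec\delta\sqrt r,\qquad\|\operatorname{diag}(s_{\cdot j})^{-1}F\|\prec\sqrt n .$$
*Also $\langle\Psi,F\rangle\prec\delta\|\Psi\|_F$ whenever $(\Psi,C)$ is independent of $E_0$. The same holds with rows and columns exchanged.*

*Proof.* All but the third bound are immediate from (4). For the third, (4) gives $\delta(\sum_is_{ij}^{-2})^{1/2}+\delta\sqrt r/\tau$. This is at most $2\sqrt n$ when $\tau\ge\delta$. Otherwise, (8) and Bernstein's inequality given $v_j$ show that $\sum_is_{ij}^{-2}\prec n/\tau$. Now use $\tau\ge\delta^2$. ∎

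The next lemma shows that, modulo $\mathcal T$, the error of Step 1 behaves like independent noise of size $s$.

**Lemma 3.** *W.o.p. $\mathcal T=\{a\bar V_J'+\bar U_Ib'\}$, where $\bar U=U+F$ and $\bar V=V+G$ for noise factors $F,G$. In round $t$, we have $S-X\in\Delta+\mathcal T$ for a matrix $\Delta$ satisfying*
$$\Delta_{ij}\prec r/n,\qquad\langle\Psi,\Delta\rangle\prec\|s\odot\Psi\|_F .$$
*Here $\Psi$ may depend on $U,V$, the partition, the pilot and all earlier rounds.*

*Proof.* All inverses below exist w.o.p., and we set them to zero otherwise. Write $[Y_{I_0,J_0}]_r=PDQ'$, and put $C_1=\Sigma V_{J_0}'Q$ and $C_2=\Sigma U_{I_0}'P$. By Wedin's theorem, $\|C_1^{-1}\|+\|C_2^{-1}\|\prec\delta$. Thus
$$F=E_{\cdot,J_0}QC_1^{-1},\qquad G=E_{I_0,\cdot}'PC_2^{-1}$$
are noise factors, indexed outside $I_0$ and $J_0$ respectively. We have $\bar X=\bar U\bar\Sigma\bar V'$, where
$$\bar\Sigma^{-1}=(C_2')^{-1}DC_1^{-1}=\Sigma^{-1}+(C_2')^{-1}P'E_{I_0,J_0}QC_1^{-1}=\Sigma^{-1}+O_\prec(\delta\sqrt r).$$
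This proves the first claim.

Fix $t$. Abbreviate restriction to $I_t$ by a subscript $t$, and restriction of $V,\bar V$ to $J_{t,l}$ by a subscript $l$. On the rows $I\cup I_t$,
$$Y_{\cdot,J_{t,l}}(\bar X_{I_t,J_{t,l}})^+=(U\Theta_l+F^l)\bar U_t^+ .$$
Here $F^l=E_{\cdot,J_{t,l}}(\bar V_l')^+\bar\Sigma^{-1}$ is a noise factor, and
$$\Theta_l=\Sigma V_l'(\bar V_l')^+\bar\Sigma^{-1}=\mathrm{Id}+O_\prec(\delta).$$
Similarly, $\Phi=\bar U_t^+U_t=\mathrm{Id}+O_\prec(\delta)$, and
$$\bar U_t^+Y_{I_t,J}=\Phi\Sigma(V+G^*)'$$
for a noise factor $G^*$ built from $E_{I_t,J}$. Define
$$N_l=\bar U_t^+F^l_t,\qquad\Pi_0=\mathrm{Id},\qquad\Pi_l=(\mathrm{Id}-\Phi\Theta_l-N_l)\Pi_{l-1}.$$
Then $\|N_l\|\prec\delta$ and $\|\Pi_l\|\prec\delta^l$. By induction,
$$\bar U_t^+(Y-S_l)_{I_t,J}=\Pi_l\Phi\Sigma(V+G^*)'.$$
Sum the increments of $S_l$, using $\Phi\Theta_l\Pi_{l-1}=\Pi_{l-1}-\Pi_l-N_l\Pi_{l-1}$. On $I\times J$ this gives
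$$S=\big(U(\mathrm{Id}+\Gamma)+F^*\big)\Sigma(V+G^*)',$$
where
$$\Gamma=-\Phi^{-1}\Big(\Pi_k+\sum_lN_l\Pi_{l-1}\Big)\Phi,\qquad F^*=\sum_lF^l_I\,\Pi_{l-1}\Phi .$$
The matrix $\Pi_{l-1}$ is independent of the noise block in $F^l$. Hence $F^*$ is a sum of $k$ noise factors. By the same independence, Lemma 2 and $\delta^k\le1/n$,
$$\|\Gamma\|\prec\delta,\qquad\langle\Xi,\Gamma\rangle\prec\delta n^{-1/2}\|\Xi\|_F \tag{9}$$
for every $\Xi$ determined before round $t$.

Modulo $\mathcal T$, we may replace a left factor $U$ by $-F$ and a right factor $V'$ by $-G'$. So we can take
$$\Delta=(F^*-F-F\Gamma)\Sigma G^{*\prime}-F^*\Sigma G'+F\Gamma\Sigma G'.$$
Apply Lemma 2 to $G^*$ in the first term, whose left factor is independent of $E_{I_t,J}$. Apply Lemma 2 to $F^*$ in the second term, and (9) in the third. Since $\delta\|\Sigma\|\lesssim n^{-1/2}$,
$$\langle\Psi,\Delta\rangle\prec n^{-1/2}\big(\|F^{*\prime}\Psi\|_F+\|F'\Psi\|_F+\|\Psi G\|_F\big)+\frac rn\|\Psi\|_F .$$
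If $\Psi$ selects one entry, the right side is $O_\prec(r/n)$. In general, the weighted bound of Lemma 2, applied column by column, gives $\|F'\Psi\|_F\prec\sqrt n\,\|s\odot\Psi\|_F$. The terms with $F^*$ and $G$ are bounded in the same way, and $r/n\le s_{ij}$. ∎

The last lemma is the geometric heart of the argument. To first order, the small entries determine $X$ up to a rescaling of its rows and columns. In it, $U$ and $V$ are restricted to $I$ and $J$.

**Lemma 4.** *Let $\Omega=\Omega_t$. For $Z=aV'+Ub'$, put*
$$\mathcal Q=\sum_\Omega Z_{ij}^2/s_{ij}^2+n(\|a\|_F^2+\|b\|_F^2).$$
*There are linear functions $p_i,q_j$ of $(a,b)$, determined by $U,V$, such that simultaneously for all $a,b$,*
$$|Z_{ij}-(p_i+q_j)X_{ij}|^2\prec\frac{\tau r}n\mathcal Q,\qquad|\tilde u_i|^2p_i^2+|\tilde v_j|^2q_j^2\prec\frac{\mathcal Q}n .$$

*Proof.* Let $d=n\tau$, so that $d\ge n^\varepsilon r$. Given a threshold $h_i\asymp\tau|\tilde u_i|$ that depends only on $u_i$, put
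$$\mathcal N_i=\{j:(i,j)\in\Omega,\ |X_{ij}|\le h_i\}.$$
W.o.p. $|\mathcal N_i|\asymp d$. Given $u_i$, the projections of the $v_j$ onto $\tilde u_i^\perp$ are standard Gaussian and independent of $\mathcal N_i$. Hence w.o.p.
$$\sum_{j\in\mathcal N_i}(w\cdot v_j)^2\asymp d|w|^2\qquad\text{for all }w\perp\tilde u_i. \tag{10}$$
The same holds for columns.

*Case 1: $\tau\ge\delta$.* Take $h_i=\tau|\tilde u_i|$. Decompose orthogonally $a_i=p_i\tilde u_i+a_i^\circ$ and $b_j=q_j\tilde v_j+b_j^\circ$. The bound on $p_i,q_j$ is immediate. Since $a_i^\circ\cdot v_j=Z_{ij}-p_iX_{ij}-u_i\cdot b_j$, (10) gives
$$d|a_i^\circ|^2\prec\tau^2\mathcal Q+d\tau^2|a_i|^2+r\|b\|_F^2\le3\tau^2\mathcal Q .$$
Thus $|a_i^\circ|^2\prec\tau\mathcal Q/n$, and likewise for $b_j^\circ$. Now use (3).

*Case 2: $\tau<\delta$.* By (8) we may use the threshold $\tau$ for all rows and columns. Let $\chi_{ij}$ indicate that $(i,j)\in\Omega$ and $|X_{ij}|\le\tau$. Define
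$$\mathcal G=\{b:\ V'b=0,\ \ b_j\perp\tilde v_j\text{ for all }j\}.$$
Its orthogonal complement consists of the matrices $VH+\operatorname{diag}(q)V\Sigma$. We can therefore write, linearly in $(a,b)$,
$$b=b^\circ+VH+\operatorname{diag}(q)V\Sigma,\qquad a+UH'=a^\circ+\operatorname{diag}(p)U\Sigma,$$
with $b^\circ\in\mathcal G$ and $a_i^\circ\perp\tilde u_i$. Then
$$Z_{ij}=Z_{ij}^\circ+(p_i+q_j)X_{ij},\qquad Z^\circ=a^\circ V'+Ub^{\circ\prime}.$$
Shift $p$ and $q$ by opposite constants so that $\sum p_i=0$.

We show that the two parts of $Z^\circ$ are nearly orthogonal on the support of $\chi$. For $b\in\mathcal G$, let $K_ib$ be the projection of $\sum_j\chi_{ij}(u_i\cdot b_j)v_j$ onto $\tilde u_i^\perp$. By (10), $\|K_i\|^2\lesssim rd$ w.o.p. Given $V$, the operators $K_i$ are independent. Dropping the index $i$,
$$\mathbb E[|Kb|^2\mid V]\le\sum_{j,j'}(v_j\cdot v_{j'})\,\mathbb E[\chi_j\chi_{j'}(u\cdot b_j)(u\cdot b_{j'})\mid V]. \tag{11}$$

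By (8), $\pi_j:=\mathbb E[\chi_j\mid V]=\pi(1+O_\prec(r^{-1/2}))$ for a deterministic $\pi\asymp\tau$. Since $b_j\perp\tilde v_j$, the diagonal terms of (11) total $O_\prec(r\tau)\|b\|_F^2$.

For $j\ne j'$, the probability of a symmetric rectangle is a smooth even function of the correlation. Hence
$$\mathbb E[\chi_j\chi_{j'}\mid V]=\pi_j\pi_{j'}(1+O_\prec(1/r)).$$
Split $u$ into its component in the span of $\tilde v_j,\tilde v_{j'}$ and the independent remainder. The first component has norm $O(\tau)$ when $\chi_j\chi_{j'}=1$. The projection of $b_j$ onto this span has norm $O(|b_j\cdot\tilde v_{j'}|)$. The expectation in (11) therefore equals
$$\pi_j\pi_{j'}\Big[b_j\cdot b_{j'}+O_\prec\Big(\frac{|b_j||b_{j'}|}r+|b_j\cdot\tilde v_{j'}|\,|b_{j'}\cdot\tilde v_j|\Big)\Big].$$
As $\|V\Sigma\|^2\lesssim n/r$, the error terms contribute $O_\prec(\tau^2n/\sqrt r)\|b\|_F^2$ to (11). Because $V'b=0$, the main terms contribute at most
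$$\Big\|\sum_j\pi_jv_jb_j'\Big\|_F^2=\Big\|\sum_j(\pi_j-\pi)v_jb_j'\Big\|_F^2\prec\frac{\tau^2n}r\|b\|_F^2 .$$
These estimates are uniform in $b\in\mathcal G$. Summing over $i$,
$$\Big\|\sum_i\mathbb E[K_i'K_i\mid V]\Big\|\prec d^2(r/d+r^{-1/2})\lesssim n^{-\varepsilon}d^2 .$$
Apply matrix Chernoff to the operators $K_i'K_i\mathbf 1\{\|K_i\|^2\le Crd\}$ on $\mathcal G$. This gives $\|\sum_iK_i'K_i\|=o(d^2)$ w.o.p.

Put $N^2=\|a^\circ\|_F^2+\|b^\circ\|_F^2$. The cross term in $\|\chi\odot Z^\circ\|_F^2$ is $2\sum_ia_i^\circ\cdot K_ib^\circ=o(d)N^2$. By (10),
$$dN^2\lesssim\|\chi\odot Z^\circ\|_F^2\lesssim\tau^2\mathcal Q+\tau^2\sum_{I\times J}(p_i+q_j)^2. \tag{12}$$
For a small constant $c_0$, w.o.p. at most a quarter of each row and column has $|X_{ij}|<c_0$. By (5),
$$n(|p|^2+|q|^2)\asymp\sum_{I\times J}(p_i+q_j)^2\lesssim\|Z-Z^\circ\|_F^2\lesssim\mathcal Q+nN^2. \tag{13}$$
Insert (13) into (12). Since $\tau^2n=o(d)$, we get $N^2\lesssim\tau\mathcal Q/n$. Now (3) bounds $Z^\circ_{ij}$, and (13) bounds $p$ and $q$. ∎

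**Proof of Lemma 1.** We prove the statement for $X^t$, with $\tau_t$ in place of $\tau_*$, by induction. Put $\tau=\tau_t$ and assume that $X^{t-1}_{ij}-X_{ij}\prec\tau$. This holds for $t=1$, and it implies $s_{ij}\prec\hat s_{ij}\prec s_{ij}$.

For $Z\in\mathcal T$, let $\hat{\mathcal Q}(Z)=\sum_{\Omega_t}Z_{ij}^2/\hat s_{ij}^2$. By (3) and Lemma 2, the projection of each matrix unit onto $\mathcal T$ has squared norm $O_\prec(r/n)$. Since $\Omega_t$ is independent of $\mathcal T$, matrix Chernoff gives $\|Z\|_F^2\prec\hat{\mathcal Q}(Z)$ throughout $\mathcal T$.

Write $Z=a\bar V'+\bar Ub'$, with $b'=\bar U^+Z$ and $a=(Z-\bar Ub')(\bar V')^+$. Then
$$n(\|a\|_F^2+\|b\|_F^2)\prec\hat{\mathcal Q}(Z).$$
The matrix $Z$ differs from $aV'+Ub'$ by $W=aG'+Fb'$. By Lemma 2,
$$\sum W_{ij}^2/s_{ij}^2\prec\hat{\mathcal Q}(Z),\qquad W_{ij}^2\prec(r/n)^2\hat{\mathcal Q}(Z).$$
Both conclusions of Lemma 4 therefore hold for all $Z\in\mathcal T$, with $\hat{\mathcal Q}(Z)$ in place of $\mathcal Q$.

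Let $\mathcal L$ be the linear least squares map of Step 2. It is the identity on $\mathcal T$, so Lemma 3 gives
$$X^t-X=\Delta+\mathcal L(E-\Delta).$$
Let $\phi$ be a linear functional on $\mathcal T$, determined before round $t$, with $\phi(Z)^2\prec\lambda\hat{\mathcal Q}(Z)$. Since $\mathcal L$ is the orthogonal projection for the weighted inner product, $\phi(\mathcal L\,\cdot)=\langle\Psi,\cdot\rangle$ for some $\Psi$ supported on $\Omega_t$ with $\|\hat s\odot\Psi\|_F^2\prec\lambda$.

The noise used in round $t$ is disjoint from that used earlier. Since $\tau\ge\sigma$, (4) and Lemma 3 give
$$\phi(\mathcal L(E-\Delta))\prec\sqrt\lambda .$$
Apply this to the functionals $|\tilde u_i|p_i$, $|\tilde v_j|q_j$ and $Z_{ij}-(p_i+q_j)X_{ij}$. Together with $\Delta_{ij}\prec r/n\le\sqrt{\tau r/n}$, this proves the statement for round $t$. By (3),
$$X^t_{ij}-X_{ij}\prec n^{-1/2}+\delta\sqrt{\tau_t}\le2\tau_{t+1},$$
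which closes the induction. ∎

## 7 Conclusions

Under multiplicative contamination, the parameter count $r(m+n)$ does not determine the reconstruction error. For rank polynomially below $\sqrt n$, only the $m+n$ row and column scales contribute to leading order, and a bounded number of weighted least squares steps attains the optimum. Singular value shrinkage, even with oracle coefficients, pays for every parameter.

The gain comes from entries near zero, so it should not be expected when the entries of $X$ are bounded away from zero. Our proofs assume Gaussian factors. We have not removed the factor $n^\epsilon$ in Theorem 2, nor found the exact constants when $\sigma r/n$ or $r^2/n^2$ dominates.
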